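# The optimal value functions of the weighted determinant maximization problem and an exact semidefinite formulation of its solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted determinant maximization problem adds weighted logarithmic determinant (logdet) terms to the objective of a semidefinite program (SDP). In this paper, we ask what these terms add. We characterize the closed proper convex functions $f$ of one variable that are optimal value functions of such a problem with prescribed weights. They are piecewise sums of an algebraic function and weighted logarithms of algebraic functions, subject to a curvature inequality and an arithmetic condition at the ends of the domain. The least number of logdet terms needed for such an $f$ is the dimension over $\mathbb Q$ of the span of the residues of $f'(t)\,dt$. In any number of variables, negative weights can be replaced by positive ones if the feasible set is compact, the determinants are positive on it and the objective has a positive definite Hessian there. Strict convexity does not suffice. For optimal solutions the answer is different. For a closed proper convex $f$, the optimality conditions for the objective $\operatorname{Tr}f(X)$, with $X$ of size $N$, have an exact SDP formulation of order $\mathcal O(N)$ if and only if the graph of $\partial f$ is semialgebraic.

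## 1 Introduction

This paper concerns the weighted determinant maximization problem of Tsuchiya and Xia [18], in which a linear function and several weighted logdet functions are optimized under semidefinite constraints. The problem contains SDP, and it contains the problem with one logdet term studied by Vandenberghe, Boyd and Wu [19]. We ask how much larger it is than either. The question has two readings: which convex functions can the problem model, and which optimal solutions can it produce?

The papers [18, 19] develop algorithms and applications. On the modelling side, it is classical that a determinant objective with rational weights and no linear term reduces to SDP through geometric means [1, 14]. The function $\log\det$ itself is not semialgebraic, so an SDP can only approximate it [5]. For SDP, the functions of one variable that can be modelled are known: Scheiderer [16] proved that they include every closed convex semialgebraic function. We know of no corresponding description in the presence of logdet terms, even of a single one.

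Our main result gives this description for any prescribed weights (Theorem 1). Scheiderer's theorem is the case without weights, and his result on convex hulls of curves is one of our tools. The class is larger than one might expect, since logarithms may enter with the wrong sign. It also has an obstruction with no counterpart in SDP. For example, $\log(1+t^2)$ is strictly convex on $[-\theta,\theta]$ for every $0<\theta\le1$, and it can be modelled there exactly when $\theta<1$. As a consequence, we determine the least number of logdet terms that a function needs. We also show, in any number of variables, that negative weights can be removed from a smooth objective with positive definite Hessian on a compact feasible set (Theorem 2).

For optimal solutions, the logdet terms add nothing. The coupling of primal and dual variables due to Nesterov [13] and to E.-Nagy, Nesterov and Rigó [4] turns the optimality conditions of [18] into one SDP, with each block doubled in size. We prove that the doubling is optimal among formulations of this kind. We also determine all convex trace functions that admit such a formulation, and show that the order can always be kept linear in the matrix size (Theorem 3). By comparison, the usual representation of spectral functions [1] has quadratic order and requires the function itself to be semialgebraic. The formulation uses the representative functions of Fitzpatrick [6] and of Burachik and Svaiter [3], and the substitution of matrices into a linear matrix inequality (LMI) as in [8]. Juditsky and Nemirovski [10] give a calculus for conic representations of monotone operators, whereas Theorem 3 is a classification.

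In §2, we state the problem and the results and collect some preliminary facts. The theorems are proved in §3. Two estimates are left to the appendix.

## 2 The weighted determinant maximization problem and the main results

### 2.1 The weighted determinant maximization problem

We write $\mathcal S^N$ for the real symmetric $N\times N$ matrices and $A\bullet B=\operatorname{Tr}AB$. The problem is

$$
\begin{array}{ll}
\min & C\bullet X-\sum_{j=1}^k\hat c_j\log\det X_j\\
\text{s.t.}&\mathcal AX=\mathbf b,\quad X=\operatorname{Diag}(X_1,\dots,X_n)\succeq0,\quad X_i\in\mathcal S^{N_i}.
\end{array}\tag{1}
$$

Here $0\le k\le n$, the weights $\hat c_1,\dots,\hat c_k$ are positive, $\mathcal A$ is linear, and all data are real. We put $\hat c_i=0$ for $i>k$. Let $V(\mathbf b)$ be the infimum of (1), which is $+\infty$ if no feasible point has a finite objective value.

A *shadow* is a linear image of the solution set of an LMI. A *Nash function* on an open interval is an analytic function with semialgebraic graph. A semialgebraic function of one variable is Nash outside a finite set. A Nash function has a convergent Puiseux expansion at each end of its interval, finite or not. For these facts and the Tarski–Seidenberg theorem, see [2]. We also use the following two results.

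**(S)** (Scheiderer [16], [17, Theorem 1.3]) The closed convex hull of a one-dimensional semialgebraic subset of $\mathbb R^d$ is a shadow. The LMI can be taken block diagonal, with blocks of order at most $1+\lfloor d/2\rfloor$.

**(HN)** (Helton and Nie [9, Theorem 2]) Let a compact convex set with nonempty interior be defined by finitely many polynomial inequalities $g_i\ge0$. Suppose that each $g_i$ is affine or has, at every point of the set, a Hessian that is negative definite on $(\nabla g_i)^\perp$. Then the set is a shadow.

### 2.2 The optimal value functions

We call $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ *representable with the weights* $\hat c_1,\dots,\hat c_k$ if

$$f(x)=V(\mathbf b+Ex)\qquad(x\in\mathbb R^d)$$

for some matrix $E$ and some instance of (1) with these weights. The block sizes and the other data are arbitrary. A representable function can be used as a term in the objective of (1), with the help of auxiliary variables. A function given on a subset is extended by $+\infty$.

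Now let $d=1$. On one side of a point $t_*\in[-\infty,\infty]$, we use the *local coordinate* $x=|t-t_*|$ if $t_*$ is finite, and $x=|t|$ otherwise. We call $t_*$ a *logarithmic end* of $f$ with *coefficient* $\gamma$ if $x^2f''\to\gamma\in(0,\infty)$ as $t\to t_*$. The derivative of a convex function is bounded near an interior point of its domain. Hence only the two ends of $\operatorname{dom}f$ can be logarithmic.

**Theorem 1** *Let $f$ be a closed proper convex function on $\mathbb R$. Then $f$ is representable with the weights $\hat c_1,\dots,\hat c_k>0$ if and only if finitely many points divide the interior of $\operatorname{dom}f$ into open intervals so that the following conditions hold.*

1. *On each interval there are Nash functions $a_0,\dots,a_k$, with $a_1,\dots,a_k>0$, such that*
$$f=a_0-\sum_{j=1}^k\hat c_j\log a_j.\tag{2}$$
2. *On each interval these functions satisfy, for some constant $K$,*
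$$\sum_{j=1}^k\left(a_j'/a_j\right)^2\le Kf''.\tag{3}$$
3. *The coefficient of each logarithmic end is a nonnegative rational combination of $\hat c_1,\dots,\hat c_k$.*

Condition 2 can be tested on any one expression of the form (2) whose coefficients are linearly independent over $\mathbb Q$; see Proposition 2.

If (2) holds, then $f'$ is algebraic on each interval, and $f'(t)\,dt$ is a meromorphic differential on a compact Riemann surface. Let $W(f)$ be the $\mathbb Q$-span of the residues of all these differentials.

**Corollary 1** *A closed proper convex function $f$ on $\mathbb R$ is representable with some weights if and only if Conditions 1 and 2 hold with real coefficients of arbitrary sign in place of the $\hat c_j$. In that case, the least possible number of logdet terms is $\dim_{\mathbb Q}W(f)$.*

The following examples show the role of each condition.

1. The function $-\arctan t$ on $[0,\infty)$ is not representable, because the residues are not real.
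2. For $f=\log(1+t^2)$, we have $f''=2(1-t^2)/(1+t^2)^2$ and $a_1=1/(1+t^2)$ with coefficient 1. Thus (3) holds on $(-\theta,\theta)$ exactly when $\theta<1$.
3. The function $-(\sqrt2-1)\log t$ is representable with the weights $1,\sqrt2$ on $[1,2]$, but not on $(0,\infty)$.
4. If $p_1,\dots,p_k$ are distinct primes, then $-\sum_j\sqrt{p_j}\log(t+j)$ on $[0,\infty)$ needs exactly $k$ logdet terms. So each additional term enlarges the class.

Theorem 1 has the following consequence in several variables.

**Theorem 2** *Let $P\subset\mathbb R^d$ be a nonempty compact shadow. Let $p_0,\dots,p_k$ be polynomials with $p_1,\dots,p_k>0$ on $P$, and let $c_1,\dots,c_k$ be nonzero reals of any sign. If*
$$f=p_0-\sum_{j=1}^kc_j\log p_j$$
*has a positive definite Hessian at every point of $P$, then its restriction to $P$ is representable with the weights $|c_1|,\dots,|c_k|$.*

Taking $p_j=\det X_j$, in coordinates on the affine hull of the feasible set, gives the statement about negative weights in the abstract. The Hessian condition cannot be relaxed to strict convexity. Indeed, $f=\log t-4\log(1+t)$ is strictly convex on $[1,2]$. With $a_1=(1+t)^4/t$, we have $a_1'/a_1=1$ and $f''=0$ at $t=1$. Hence $f$ is not representable with any weights.

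### 2.3 Exact semidefinite formulations

Let $f_1,\dots,f_n$ be closed proper convex functions on $\mathbb R$. We consider

$$\min\ C\bullet X+\sum_{i=1}^n\operatorname{Tr}f_i(X_i)\quad\text{s.t.}\quad\mathcal AX=\mathbf b,\tag{4}$$

whose optimality conditions are

$$\mathcal AX=\mathbf b,\qquad G=\mathcal A^*\mathbf y-C,\qquad G_i\in\partial\operatorname{Tr}f_i(X_i)\quad(i=1,\dots,n).\tag{5}$$

Problem (1) is the case where $f_i=-\hat c_i\log$ for $i\le k$ and $f_i$ is the indicator function of $[0,\infty)$ for $i>k$.

A shadow $\mathcal K\subset\mathcal S^N\times\mathcal S^N\times\mathbb R$ is a *gap set* for $f$ in size $N$ if

- $r\ge X\bullet G$ for all $(X,G,r)\in\mathcal K$, and
- $(X,G,X\bullet G)\in\mathcal K$ exactly when $G\in\partial\operatorname{Tr}f(X)$.

Its *order* is the total order of the LMIs describing it, where linear equations are not counted. By an exact SDP formulation of (5), we mean the problem

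$$
\begin{array}{ll}
\min&\sum_ir_i+C\bullet X-\mathbf b^T\mathbf y\\
\text{s.t.}&\mathcal AX=\mathbf b,\quad G=\mathcal A^*\mathbf y-C,\quad(X_i,G_i,r_i)\in\mathcal K_i\quad(i=1,\dots,n),
\end{array}\tag{6}
$$

where $\mathcal K_i$ is a gap set for $f_i$. On the feasible set, the objective equals $\sum_i(r_i-X_i\bullet G_i)$. Therefore, if (5) is solvable, its solutions are exactly the $(X,\mathbf y,G)$-parts of the optimal solutions of (6).

For (1), put $G_i=-Z_i$. The coupling of [4, 13], with its control variable fixed, gives the gap set

$$\begin{pmatrix}X_i&\sqrt{\hat c_i}\,I\\\sqrt{\hat c_i}\,I&Z_i\end{pmatrix}\succeq0,\qquad r_i=-\hat c_iN_i.\tag{7}$$

This LMI says that $X_i,Z_i\succeq0$ and that the eigenvalues of $X_iZ_i$ are at least $\hat c_i$. So $X_i\bullet Z_i\ge\hat c_iN_i$, with equality exactly when $X_iZ_i=\hat c_iI$. The extended central trajectory $X_iZ_i=\max(\hat c_i,\nu)I$ of [18] has a simple meaning here. It minimizes $X\bullet Z-\nu\log\det XZ$ over the feasible set of (6), as one sees eigenvalue by eigenvalue.

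**Theorem 3** *For a closed proper convex function $f$ on $\mathbb R$, the following are equivalent.*

1. *The graph of $\partial f$ is semialgebraic.*
2. *The function $f$ has a gap set in size 1.*
3. *There is an integer $\kappa$ such that, for every $N$, the function $f$ has a gap set in size $N$ described by $\kappa$ LMIs of order $2N$.*

*The sets in 3 can be chosen so that, for each $(X,G,r)\in\mathcal K$, there are $\tilde X$ and $\tilde G\in\partial\operatorname{Tr}f(\tilde X)$ with*
$$\|X-\tilde X\|_F^2=\|G-\tilde G\|_F^2\le r-X\bullet G.\tag{8}$$
*For $f=-\hat c\log$ with $\hat c>0$, the least order of a gap set in size $N$ is exactly $2N$.*

The theorem covers $-\arctan t$ on $[0,\infty)$ and $\log(1+t^2)$ on $[-1,1]$, which (1) cannot model. It excludes the entropy $t\log t$.

This exclusion does not depend on the form (6). Suppose that an SDP has data depending semialgebraically on $g$, and that its optimal set projects onto the minimizers of $f(t)-gt$ for every $g$. Then the graph of $\partial f$ is semialgebraic by the Tarski–Seidenberg theorem.

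### 2.4 Preliminary observations

In the first proposition, the weights are fixed and the resulting functions are assumed not to take the value $-\infty$.

**Proposition 1**

1. *Let $q_1,\dots,q_k$ be positive integers. Then $-\sum_jq_j\hat c_j\log u_j$ is representable. Representability is preserved by sums, affine substitutions, addition of affine functions, restriction to a shadow and partial minimization.*
2. *Let $f$ be convex on $\mathbb R$ and let $t_1$ be interior to its domain. If the restrictions of $f$ to $(-\infty,t_1]$ and $[t_1,\infty)$ are representable, then so is $f$.*

**Proof:** LMIs and free variables are brought into the form (1) in the usual way. We have $q\log u=\log\det(uI_q)$. Two terms with the same weight merge into one, since $\log\det X+\log\det X'=\log\det\operatorname{Diag}(X,X')$. An unused weight is attached to a block fixed at 1. This proves the first statement.

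For $s\le t_1\le s'$, convexity gives $f(s+s'-t_1)+f(t_1)\le f(s)+f(s')$, with equality if $s=t_1$ or $s'=t_1$. Hence

$$f(t)=\min\{f(s)+f(s'):s\le t_1\le s',\ s+s'=t+t_1\}-f(t_1),$$

and the second statement follows from the first. ■

The next argument is classical in the theory of integration in finite terms; see [15].

**Proposition 2** *Let $f=a_0-\sum_jc_j\log a_j$ on an open interval, with real $c_j$ and with Nash functions as in (2). Let $W$ be the $\mathbb Q$-span of the residues of $f'\,dt$. Then $W$ is contained in the $\mathbb Q$-span of the $c_j$.*

*Let $e_1,\dots,e_r$ be reals that are independent over $\mathbb Q$ and whose span contains $W$. Then $f=\tilde a_0-\sum_ie_i\log\tilde a_i$, where $\tilde a_0$ is Nash and $\tilde a_1,\dots,\tilde a_r$ are products of rational powers of $a_1,\dots,a_k$. In any expression with these coefficients, $\tilde a_1,\dots,\tilde a_r$ are determined by $f$ up to constant factors. If the $a_j$ satisfy (3), so do the $\tilde a_i$, with another constant.*

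**Proof:** Take a compact Riemann surface on which $t$ and all the algebraic functions involved are meromorphic. Passing to a finite cover multiplies residues by positive integers, so it does not change $W$. The residue of $f'\,dt$ at a point $Q$ is $-\sum_jc_j\operatorname{ord}_Qa_j$. This proves the first claim.

Extend $e_1,\dots,e_r$ to a basis $e_1,\dots,e_{r'}$ of the span of all the $e_i$ and $c_j$. Expanding the $c_j$ in this basis gives $f=a_0-\sum_{i\le r'}e_i\log\tilde a_i$, with $\tilde a_i$ of the stated form. The residues lie in the span of $e_1,\dots,e_r$. Hence, for $i>r$, the function $\tilde a_i$ has no zeros or poles. It is therefore constant and can be absorbed into $a_0$.

By independence, the residues determine the divisors of $\tilde a_1,\dots,\tilde a_r$, and hence these functions up to constant factors. Finally, each $\tilde a_i'/\tilde a_i$ is a linear combination of the $a_j'/a_j$. ■

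For $s,t$ in an interval on which (2) holds, we write

$$D(t,s)=f(t)-f(s)-f'(s)(t-s),\qquad\delta_j=\log\frac{a_j(t)}{a_j(s)},\qquad\varphi(z)=e^z-1-z.$$

The proof of Theorem 1 centers on the inequality

$$D(t,s)\ge\sum_{j=1}^k\hat c_jq_j\,\varphi(\delta_j/q_j),\tag{9}$$

where the $q_j$ are positive integers. Both sides are unchanged when we pass to a local coordinate. When $s,t$ denote values of a local coordinate, we put $\ell=\log(t/s)$.

**Proposition 3** *Suppose that (2) holds next to a logarithmic end with coefficient $\gamma$. Let $m_j\in\mathbb Q$ be the exponent with $a_j\sim\mathrm{const}\cdot x^{m_j}$ at this end. Then $\gamma=\sum_j\hat c_jm_j$. Moreover, there is a constant $B$ such that, for all $s,t$ near the end,*
$$|\delta_j-m_j\ell|\le B,\qquad\text{and}\qquad\bigl|D(t,s)-\gamma|\ell|\bigr|\le B\ \text{ if }\ell\le0.\tag{10}$$

**Proof:** Write $a_j=x^{m_j}b_j$. Then $\log b_j$ is bounded near the end and has a convergent Puiseux expansion. This gives the first bound. It also gives $f=-\gamma'\log x+g$, where $\gamma'=\sum_j\hat c_jm_j$ and $g$ has a convergent Puiseux expansion.

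We have $x^2g''\to\gamma-\gamma'$. Since $x^2(x^\rho)''=\rho(\rho-1)x^\rho$, the expansion of $x^2g''$ has no constant term. It follows that $\gamma=\gamma'$, and that the only possible unbounded term of $g$ is linear. Thus $g=\lambda x+g_0$, with $g_0$ and $xg_0'$ bounded. Therefore

$$D(t,s)=\gamma\varphi(\ell)+g_0(t)-g_0(s)-sg_0'(s)(e^\ell-1),$$

which gives the second bound. ■

The following lemma is the main estimate.

**Lemma 1** *Assume Conditions 1–3 of Theorem 1. Let $I$ be one of the intervals, and let $t_*$ belong to its closure in $[-\infty,\infty]$. On each side of $t_*$ that meets $I$, there is an open interval $J\subset I$ with end point $t_*$ and with the following property. For a suitable expression (2) on $J$, inequality (9) holds for all $s,t\in J$ with $q_1=\dots=q_k=q$, provided that $q$ is large enough.*

The proof is given in §5.1.

## 3 Proof of the main theorems

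Given positive integers $q_j$, define

$$\Phi(u)=u_0-\sum_{j=1}^kq_j\hat c_j\log u_j\qquad(u_1,\dots,u_k>0).$$

Put $u(t)=(a_0(t),a_1(t)^{1/q_1},\dots,a_k(t)^{1/q_k})$. Then (2) reads $f(t)=\Phi(u(t))$. A direct calculation shows that (9) is equivalent to

$$\nabla\Phi(u(s))^T\bigl(u(t)-u(s)\bigr)\ge f'(s)(t-s).\tag{11}$$

**Lemma 2** *Let $f$ be a representable function on $\mathbb R$. Then finitely many points divide the interior of $\operatorname{dom}f$ into open intervals on each of which (2) and (9) hold, with $q_j=N_j$.*

**Proof:** Let $U$ be the set of $(t,u)$ for which some $X\succeq0$ satisfies

$$\mathcal AX=\mathbf b+Et,\qquad u_0=C\bullet X,\qquad0<u_j\le(\det X_j)^{1/N_j}\quad(j=1,\dots,k).$$

This set is semialgebraic. It is convex because $\det^{1/N_j}$ is concave. With $q_j=N_j$, the value $f(t)$ is the infimum of $\Phi$ over the fiber $U_t$.

Fix $t\in\operatorname{dom}f$. The identity

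$$\Phi\Bigl(\frac{u+v}2\Bigr)=\frac{\Phi(u)+\Phi(v)}2-\sum_{j=1}^kq_j\hat c_j\log\cosh\Bigl(\frac12\log\frac{u_j}{v_j}\Bigr)$$

shows that, along any minimizing sequence, each $\log u_j$ with $j\ge1$ is a Cauchy sequence. Then $u_0$ converges as well. So $\Phi$ has a minimizer $u(t)$ on the closure of $U_t$, with $u_1(t),\dots,u_k(t)>0$. The same identity shows that it is unique.

Among the points of the closure with $u_1,\dots,u_k>0$, the minimizer is characterized by $\nabla\Phi(u)^T(v-u)\ge0$ for all $v\in U_t$. This is a semialgebraic condition. Hence $u(\cdot)$ is semialgebraic, and so it is Nash outside a finite set. We obtain (2) with $a_0=u_0$ and $a_j=u_j^{N_j}$.

Let $s,t$ lie in one of the resulting intervals. By convexity of $U$ and continuity of $\Phi$,

$$f(s+\theta(t-s))\le\Phi\bigl(u(s)+\theta(u(t)-u(s))\bigr)\qquad(0\le\theta\le1).$$

Equality holds at $\theta=0$. Comparing the derivatives there gives (11). ■

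**Lemma 3** *Let $f$ be closed, proper and convex. Suppose that (2) and (9) hold on an open interval $J\subset\operatorname{dom}f$. Then the restriction of $f$ to the closure $\bar J$ of $J$ in $\mathbb R$ is representable.*

**Proof:** Let $U$ be the closed convex hull of the curve $\{(t,u(t)):t\in J\}$. By (S), it is a shadow. Put

$$g(t)=\inf\{\Phi(v):(t,v)\in U,\ v_1,\dots,v_k>0\}.$$

By Proposition 1, it suffices to show that $g=f$ on $\bar J$, since $g=+\infty$ outside $\bar J$.

Fix $s\in J$. By (11), the inequality

$$\nabla\Phi(u(s))^T(v-u(s))\ge f'(s)(t-s)$$

holds for all points $(t,v)$ of the curve. It is affine in $(t,v)$, so it holds on $U$. By convexity of $\Phi$, its left side is at most $\Phi(v)-f(s)$. Thus $g(t)\ge f(s)+f'(s)(t-s)$. Since $f$ is closed, the supremum of these tangents over $s\in J$ equals $f$ on $\bar J$. Hence $g\ge f$.

Clearly $g\le f$ on $J$. Let $t_*$ be a finite end point of $J$ with $f(t_*)<\infty$. For fixed $s$, the quantity $D(t,s)$ stays bounded as $t\to t_*$. By (9), so does each $\log a_j(t)$. As $a_j$ is semialgebraic, it has a positive finite limit. Then $a_0$ also converges, by (2). The limit point of the curve belongs to $U$, and it gives $g(t_*)\le f(t_*)$. ■

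**Proof of Theorem 1**

Suppose that $f$ is representable. Lemma 2 gives Condition 1. Dividing (9) by $(t-s)^2/2$ and letting $t\to s$, we get

$$f''\ge\sum_j\frac{\hat c_j}{N_j}\left(a_j'/a_j\right)^2,$$

which gives Condition 2.

At a logarithmic end, we can let $\ell\to-\infty$ with $s$ and $t$ staying near the end. By (10), the left side of (9) then grows linearly in $|\ell|$. If some $m_j$ were negative, the right side would grow exponentially. So all $m_j$ are nonnegative, and $\gamma=\sum_j\hat c_jm_j$ gives Condition 3.

Conversely, assume the three conditions. If $\operatorname{dom}f$ is a point, there is nothing to prove. Otherwise, apply Lemma 1 at every point of the closure of each interval. These closures are compact in $[-\infty,\infty]$, and (9) is inherited by subintervals. Hence finitely many points divide the interior of $\operatorname{dom}f$ into intervals to which Lemma 3 applies. Proposition 1 joins the pieces. ■

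**Proof of Corollary 1**

If $f$ is representable with $k$ weights, Theorem 1 gives the two conditions. Proposition 2 then gives $\dim_{\mathbb Q}W(f)\le k$.

Conversely, assume the two conditions with real coefficients. By Proposition 2, they also hold with any basis of $W(f)$ as the coefficients. Choosing a positive basis and applying Proposition 3, we see that the coefficient of each logarithmic end lies in $W(f)$.

There are at most two such coefficients, and they are positive. If there are two, they are either independent over $\mathbb Q$ or positive rational multiples of each other. So $W(f)$ has a basis of positive numbers that contains each of them up to a positive rational factor. Theorem 1 applies with this basis as the weights. ■

**Proof of Theorem 2**

Choose a polytope $Q\supset P$ with nonempty interior on which the hypotheses still hold.

Let $p$ be any polynomial with positive definite Hessian on $Q$. For large $R$, (HN) applies to $\{(x,r):x\in Q,\ p(x)\le r\le R\}$. Adding the upward ray, we see that

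$$\{(x,r):x\in Q,\ p(x)\le r\}\quad\text{is a shadow.}\tag{12}$$

Fix $M$ so that all the polynomials $M\|x\|^2\pm p_j$, $j\ge1$, have positive definite Hessians on $Q$. Let $I_j\subset(0,\infty)$ be a nondegenerate compact interval containing $p_j(Q)$. Given $\varepsilon>0$, there is a polynomial $\pi_j$ such that $h_j(v)=-c_j\log v-\pi_j(v)$ satisfies

$$0<h_j''\le\varepsilon,\qquad|h_j'|\le\varepsilon\qquad\text{on }I_j.$$

To find it, approximate $c_j/v^2$ uniformly from below by a polynomial and integrate twice. By Theorem 1, with $a_1=v^{\pm1}$, the restriction of $h_j$ to $I_j$ is representable with the weight $|c_j|$.

Since $h_j$ is $\varepsilon$-Lipschitz on $I_j$, we have, for $x\in Q$,

$$h_j(p_j(x))+\varepsilon M\|x\|^2=\min\bigl\{h_j(v)+\varepsilon w:\ v\in I_j,\ \ w\pm v\ge M\|x\|^2\pm p_j(x)\bigr\},$$

where both signs are imposed. By (12) and Proposition 1, this function is representable on $Q$.

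Subtracting these $k$ functions from $f$ leaves the polynomial

$$p_0+\sum_j\pi_j(p_j)-k\varepsilon M\|x\|^2.$$

Its Hessian is $\nabla^2f+\mathcal O(\varepsilon)$ uniformly on $Q$. For small $\varepsilon$, it is therefore representable on $Q$ by (12). Summing and restricting to $P$ completes the proof. ■

**Proof of Theorem 3**

Statement 3 implies statement 2. Statement 2 implies statement 1, because the graph $\Gamma$ of $\partial f$ is then $\{(x,g):(x,g,xg)\in\mathcal K\}$.

Assume statement 1. By existence, uniqueness and continuity of the proximal point, the map $(x,g)\mapsto x+g$ is a homeomorphism from $\Gamma$ onto $\mathbb R$. In particular, $\Gamma$ has dimension one. Let

$$U=\overline{\operatorname{conv}}\,\{(x,g,xg):(x,g)\in\Gamma\}\subset\mathbb R^3.$$

Monotonicity of $\Gamma$ gives

$$r-x\tilde g-\tilde xg+\tilde x\tilde g\ge0\qquad\text{for }(x,g,r)\in U,\ (\tilde x,\tilde g)\in\Gamma.\tag{13}$$

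By (S), $U$ is the projection onto $(\xi_1,\xi_2,\xi_3)$ of the solution set of an LMI $L(\xi)=L_0+\sum_\alpha\xi_\alpha L_\alpha\succeq0$. We may take $L$ to consist of $\kappa$ diagonal blocks of order 2. Let $\mathcal K$ be the set of triples $(\Xi_1,\Xi_2,\operatorname{Tr}\Xi_3)$ with

$$L_0\otimes I+\sum_\alpha L_\alpha\otimes\Xi_\alpha\succeq0,\qquad\Xi_\alpha\in\mathcal S^N.\tag{14}$$

This is a system of $\kappa$ LMIs of order $2N$. We use the following fact from [12]: $G\in\partial\operatorname{Tr}f(X)$ if and only if $X$ and $G$ have a common orthonormal eigenbasis whose eigenvalue pairs belong to $\Gamma$.

Suppose that $G\in\partial\operatorname{Tr}f(X)$, with eigenbasis $v_l$ and eigenvalue pairs $(x_l,g_l)$. Choose $\xi^l$ with $L(\xi^l)\succeq0$ whose first three coordinates are $(x_l,g_l,x_lg_l)$. Put $\Xi_\alpha=\sum_l\xi^l_\alpha v_lv_l^T$. The left side of (14) is then $\sum_lL(\xi^l)\otimes v_lv_l^T\succeq0$. Hence $(X,G,X\bullet G)\in\mathcal K$.

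Now let $(X,G,r)\in\mathcal K$ come from a solution of (14). Take an orthonormal eigenbasis $v_l$ of $X+G$. Write the corresponding eigenvalues as $\tilde x_l+\tilde g_l$ with $(\tilde x_l,\tilde g_l)\in\Gamma$, and put

$$\tilde X=\sum_l\tilde x_lv_lv_l^T,\qquad\tilde G=\sum_l\tilde g_lv_lv_l^T.$$

Then $\tilde G\in\partial\operatorname{Tr}f(\tilde X)$ and $G-\tilde G=-(X-\tilde X)$. Compressing (14) by $I\otimes v_l$ shows that $(v_l^TXv_l,\,v_l^TGv_l,\,v_l^T\Xi_3v_l)\in U$. Apply (13) to this point and $(\tilde x_l,\tilde g_l)$, and sum over $l$. We obtain

$$0\le r-X\bullet\tilde G-\tilde X\bullet G+\tilde X\bullet\tilde G=r-X\bullet G-\|X-\tilde X\|_F^2.$$

This is (8). It shows that $r\ge X\bullet G$, and that equality forces $(X,G)=(\tilde X,\tilde G)$. Thus $\mathcal K$ is a gap set.

For $f=-\hat c\log$, the set (7) has order $2N$. The matching lower bound is proved in §5.2. ■

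## 4 Concluding remark

We have compared the weighted determinant maximization problem with SDP in two ways. Each further logdet term enlarges the class of optimal value functions, and in one variable the class is described exactly by Theorem 1. The optimal solutions, whenever the optimality conditions are solvable, are those of a single SDP. The same holds for every convex trace function with semialgebraic subdifferential.

Theorems 1 and 2 give no bound on the size of a representation. Similarly, the constant $\kappa$ in Theorem 3 comes from (S) and is not explicit, and the coefficients of the LMIs are real rather than rational. It would be useful to have effective versions. A complete characterization in several variables would contain, for $k=0$, a characterization of closed shadows. Relaxing the Hessian condition in Theorem 2 to an analogue of (3) seems a more accessible next step.

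## 5 Appendix

### 5.1 Proof of Lemma 1

We work in the local coordinate $x$, so that $x\to0$ or $x\to\infty$ at $t_*$. The function $f''$ is Nash. If it vanishes identically, then the $a_j$ with $j\ge1$ are constant by (3), and both sides of (9) are zero. Otherwise,

$$x^2f''\sim\gamma x^\beta\qquad\text{for some }\gamma>0,\ \beta\in\mathbb Q.$$

If $\beta=0$, then $t_*$ is a logarithmic end, and we first adjust the expression (2). By Condition 3 and Carathéodory's theorem over $\mathbb Q$, the number $\gamma$ is a nonnegative rational combination of a $\mathbb Q$-independent subset of the weights. Extend this subset to a basis of the span of all the weights, chosen among them. Rewrite (2) in this basis by Proposition 2, and put $a_j=1$ for the remaining weights. Inequality (3) is preserved. By Proposition 3 and independence, all the exponents $m_j$ are now nonnegative.

In every case, $xa_j'/a_j$ has a finite limit at $t_*$. We choose $J$ so short that it does not contain $x=1$, that (10) holds if $\beta=0$, and that

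$$\tfrac12\gamma x^\beta\le x^2f''\le2\gamma x^\beta,\qquad|xa_j'/a_j|\le M\qquad\text{on }J$$

for some $M>0$. In particular, $|\delta_j|\le M|\ell|$. Put $\bar c=\sum_j\hat c_j$, and let $R_q$ denote the right side of (9). Since $\varphi(z)\le\frac12z^2e^{|z|}$, we have

$$R_q\le\frac1{2q}\sum_j\hat c_j\delta_j^2e^{|\delta_j|/q}\le\frac{\bar cM^2\ell^2}{2q}\,e^{M|\ell|/q}.\tag{15}$$

For the left side, Taylor's formula and the substitution $x=se^w$ give

$$D(t,s)=\int_s^t(t-x)f''(x)\,dx\ge\frac\gamma2s^\beta F_\beta(\ell),\qquad F_\beta(\ell)=\int_0^\ell(e^{\ell-w}-1)e^{\beta w}\,dw.\tag{16}$$

Suppose that $\beta\ne0$. The ratio $F_\beta(\ell)/(e^{\beta\ell/2}-1)^2$ is positive and continuous for $\ell\ne0$, and it tends to $2/\beta^2$ as $\ell\to0$. It is also bounded away from zero for $|\ell|\ge2$:

- If $\beta\ell>0$, the denominator is at most $e^{\beta\ell}$. The part of the integral within distance 1 of $w=\ell$ is a positive constant times $e^{\beta\ell}$.
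- If $\beta\ell<0$, the denominator is at most 1. The part of the integral within distance 1 of $w=0$ is at least a positive constant.

Hence there is $\eta>0$ such that

$$D(t,s)\ge\eta\,(t^{\beta/2}-s^{\beta/2})^2\qquad(s,t\in J).\tag{17}$$

We now distinguish three cases.

*Case 1: $x^\beta\to0$ at $t_*$.* Then $x^\beta\le1$ on $J$. By (3), we have $|a_j'/a_j|\le\sqrt{2K\gamma}\,x^{\beta/2-1}$. Integration gives

$$|\delta_j|\le M'|t^{\beta/2}-s^{\beta/2}|\le M'$$

for a constant $M'$. The first bound in (15), together with (17), gives (9) for large $q$.

*Case 2: $x^\beta\to\infty$ at $t_*$.* Then $x^\beta\ge1$ on $J$. Put $z=|\beta\ell|/2$. Since $2\sinh(z/2)\ge z$, we have

$$(t^{\beta/2}-s^{\beta/2})^2\ge(e^z-1)^2\ge z^2e^z.$$

For $q\ge2M/|\beta|$, (15) gives $R_q\le2\bar cM^2z^2e^z/(q\beta^2)$. So (17) gives (9) for large $q$.

*Case 3: $\beta=0$.* With $B$ from (10), fix $\Lambda$ such that $\gamma\Lambda>(2\bar c+1)B$.

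First let $\ell\ge-\Lambda$. By Jensen's inequality,

$$F_0(\ell)=\varphi(\ell)=\ell^2\int_0^1(1-\theta)e^{\theta\ell}\,d\theta\ge\tfrac12\ell^2e^{\ell/3}.$$

For $q\ge3M$, we have $e^{M|\ell|/q}\le e^{2\Lambda/3}e^{\ell/3}$. Thus (15) and (16) give (9) for large $q$, uniformly in this range.

Next let $\ell\le-\Lambda$. Since $m_j\ge0$, (10) gives $\delta_j\le B-m_j\Lambda$ and $-\delta_j\le m_j|\ell|+B$. Therefore

$$R_q=\sum_j\hat c_j\bigl[q(e^{\delta_j/q}-1)-\delta_j\bigr]\le\gamma|\ell|+\bar cB+\sum_j\hat c_jq\bigl(e^{(B-m_j\Lambda)/q}-1\bigr).$$

The last sum does not depend on $s$ and $t$, and it tends to $\bar cB-\gamma\Lambda$ as $q\to\infty$. By the choice of $\Lambda$ and by (10), we obtain $R_q\le\gamma|\ell|-B\le D(t,s)$ for large $q$. ■

### 5.2 The order of a gap set for the logdet function

We combine the factorization argument of [7] with the bound on positive semidefinite rank from [11].

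Let a gap set $\mathcal K$ for $-\hat c\log$ in size $N$ be a projection of $\{\xi\in H:L(\xi)\succeq0\}$, where $H$ is an affine space and $L$ has order $\rho$. Replace $H$ by the affine hull of this set, and restrict $L$ to its range at a relative interior point. Then the LMI is strictly feasible, and $\rho$ has not increased.

Let $Y\succ0$. The function $r-X\bullet G$ is nonnegative on the convex set $\mathcal K$ and vanishes at the point $(Y,-\hat cY^{-1},-\hat cN)\in\mathcal K$. Hence its linearization at that point,

$$r+\hat c\,X\bullet Y^{-1}-Y\bullet G-\hat cN,$$

has minimum zero on $\mathcal K$. By SDP duality, this linearization equals $B(Y)\bullet L(\xi)$ on $H$ for some $B(Y)\succeq0$.

For $X\succ0$, let $A(X)\succeq0$ be the value of $L$ at a lift of $(X,-\hat cX^{-1},-\hat cN)$. Then

$$A(X)\bullet B(Y)=\hat c\,\bigl(\operatorname{Tr}XY^{-1}+\operatorname{Tr}YX^{-1}-2N\bigr).$$

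Let $X^1,\dots,X^{2N}$ be the matrices obtained from $I$ by replacing one diagonal entry by $\tau$ or by $1/\tau$. Put $A_a=A(X^a)$ and $B_a=B((X^a)^{-1})$. As $\tau\to\infty$, we have $A_a\bullet B_a\sim\hat c\tau^2$, while $A_b\bullet B_a=\mathcal O(\tau)$ for $b\ne a$.

Let $S=\sum_aA_a$, with pseudoinverse $S^+$. Since $A_a\preceq\operatorname{Tr}(S^+A_a)\,S$, we obtain

$$\rho\ge\operatorname{rank}S=\sum_a\operatorname{Tr}(S^+A_a)\ge\sum_a\frac{A_a\bullet B_a}{S\bullet B_a}.$$

The right side tends to $2N$ as $\tau\to\infty$. Hence $\rho\ge2N$. ■
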